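\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\def\opt{{\rm OPT}}
\def\val{{\rm val}}
\def\vol{{\rm vol}}
\def\net{{\rm net}}
\def\cost{{\rm cost}}
\def\eop{\hfill$\Box$\medskip}

\newtheorem{Theorem}{Theorem}
\newtheorem{Property}{Property}

\begin{document}
\begin{center}
\LARGE
Scheduling compressible jobs on a single machine: optimal maximum
lateness with a small additional budget
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Jobs with release times and due dates are to be processed without
preemption on one machine. Their processing times can be compressed at
job-dependent linear costs, and the maximum lateness is to be minimized
within a budget $U$. The problem is strongly NP-hard. Vakhania, Werner and
Reynoso proposed to reach the optimal lateness in polynomial time by spending
additional resources, but the amount spent by their method can be almost the
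whole cost $W$ of compressing all jobs completely. We show that an
arbitrarily small share of $W$ is enough. For every fixed $\varepsilon>0$, we
give a deterministic polynomial-time algorithm that finds a schedule of cost
at most $U+\varepsilon W$ whose lateness does not exceed the optimum for the
budget $U$. There is no error in the lateness, and no restriction is placed
on the processing times, the costs or the budget. Unless P${}={}$NP, the
constant $\varepsilon$ cannot be replaced by $n^{-\delta}$ for any
$\delta>0$, where $n$ is the number of jobs.
\end{abstract}

\section{Introduction}

The duration of a job can often be reduced by paying for extra energy or
labor, or by accepting a less accurate result. The planner must then choose
the order of the jobs together with their durations. We study the following
model of this situation, taken from Vakhania, Werner and Reynoso \cite{VWR}.

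A set $J$ of $n$ jobs has to be scheduled on one machine without preemption.
Job $j$ has a {\em release time} $r_j\ge 0$, a {\em due date} $d_j$, an
initial {\em processing time} $a_j\ge 1$ and a unit {\em compression cost}
$c_j\ge 0$. These numbers are integers given in binary. A schedule $S$ selects
a compression $x_j\in[0,a_j]$ and a starting time $s_j\ge r_j$ for every job,
which then occupies the machine until $f_j=s_j+a_j-x_j$. We write
$$L(S)=\max_j\,(f_j-d_j),\qquad \cost(S)=\sum_j c_jx_j,\qquad
W=\sum_j c_ja_j .$$
Problem $1|r_j,compressible(U)|L_{\max}$ asks for the minimum $L^{\opt}(U)$ of
$L(S)$ subject to $\cost(S)\le U$. A job compressed to length zero can be
treated in two ways. In the {\em strict model} it keeps a place in the
sequence, so it cannot be executed in the middle of another job. In the {\em
free model} it does not need the machine and completes at its release time.
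All our results hold in both models.

For $U=0$ and positive costs we have problem $1|r_j|L_{\max}$, which is
strongly NP-hard \cite{GJ}. The idea of \cite{VWR} is to obtain optimality by
means of additional resources. The main result there (Theorems 4 and 5) is an
$O(n^2\log n)$ algorithm that compresses the jobs delaying more urgent ones in
an earliest-due-date schedule. Its output is stated to be optimal for problem
$1|r_j|L_{\max}$ with the compressed processing times, and also for the
original problem if its first stage happens to respect the budget.

This leaves two gaps. First, the cost is not controlled. Take two jobs with
unit costs whose triples $(r_j,a_j,d_j)$ are $(0,a,a+2)$ and $(1,1,2)$. The
first stage spends $a-1=W-2$ to reach lateness $0$, while the reverse order of
the jobs gives lateness $0$ for free. Second, optimality for one vector of
processing times does not imply optimality within the budget, so the latter
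statement does not hold in general. For a single job $(0,2,0)$ with
$c_1=U=1$, nothing is compressed and the lateness is $2$, whereas
$L^{\opt}(1)=1$. We use no result of \cite{VWR}.

In this paper we close both gaps. Our main result, Theorem \ref{main}, gives
for every fixed $\varepsilon>0$ a deterministic polynomial-time algorithm
that, for {\em every} instance and {\em every} budget $U$, finds a schedule
$S$ with
\begin{equation}\label{goal}
L(S)\le L^{\opt}(U)\qquad\mbox{and}\qquad \cost(S)\le U+\varepsilon W .
\end{equation}
In particular, if $U$ is at least a fixed share of $W$, the optimal lateness
is reached with an arbitrarily small relative excess of the budget. Theorem
\ref{hard} shows that, unless P${}={}$NP, the term $\varepsilon W$ can be
replaced neither by a multiple of $U$ nor by $W/n^{\delta}$. The degree of our
polynomial grows with $1/\varepsilon$, so the gain over \cite{VWR} lies in the
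guarantee and not in the running time.

The method has two parts. Jobs with comparable costs are scheduled by a
dynamic program on a tree of time intervals. The tree is built so that little
information survives from distant ancestors, and for this reason a state has
only $O(\log n)$ bits. Groups of jobs with very different costs are then
scheduled one after another, from the most expensive group to the cheapest.

Section 2 discusses earlier work, and Section 3 collects the basic tools.
Sections 4.1 and 4.2 minimize the cost for a prescribed lateness, for
comparable and for arbitrary costs, respectively. Section 4.3 proves
(\ref{goal}) and the lower bound. Section 5 lists some open questions.

\section{Literature Review and Applications}

The study of controllable processing times goes back to Vickson \cite{Vic}.
The survey by Shabtay and Steiner \cite{SS} describes applications in steel
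production and machine tooling. Another application is imprecise computation,
where a task may be stopped early and $c_jx_j$ is its weighted error. There,
(\ref{goal}) means that the optimal timing is kept exactly, while the error
grows by at most an $\varepsilon$-share of the total weighted work. If
preemption is allowed, the compression cost under release times and deadlines
can be minimized exactly, see Shioura et al.\ \cite{SSS}.

Without preemption, Zdrza{\l}ka \cite{Z} gave a
$(3/2+\varepsilon)$-approximation for the sum of the latest delivery time and
the compression cost. Schuurman and Woeginger \cite{SW} and Mastrolilli
\cite{M} obtained approximation schemes, building on Hall and Shmoys
\cite{HS}. These schemes permit an error in the lateness that is proportional
to the length of the whole schedule, and so they do not give (\ref{goal}).

Time windows are respected exactly in throughput maximization, where jobs may
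be rejected. Bar-Noy et al.\ \cite{BN} and Berman and DasGupta \cite{BD}
obtain half of the optimal weight when each job has a list of weighted
alternative intervals. For a discretized version of our problem, this
corresponds to an additional budget of about $(W-U)/2$. Recently, Armbruster
et al.\ \cite{AGTW} and Cherniavskii et al.\ \cite{Ch} reached the ratios
$4/3+\varepsilon$ and $12/11+\varepsilon$ for unweighted jobs of fixed
length.

The closest result known to us is due to Im, Li, Moseley and Torng
\cite{ILMT}. They obtain a $(1-\varepsilon)$-share of the optimal weighted
throughput when all jobs are shortened by the factor $1+\varepsilon$. For
$U=0$ in the free model, this yields a guarantee of the form (\ref{goal}), but
in quasi-polynomial time. Our algorithm runs in polynomial time, and it
competes with schedules that choose the job lengths themselves. We know of no
earlier polynomial-time algorithm with the guarantee (\ref{goal}), even for
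$U=0$ and unit costs.

Several of our ingredients are known. A dynamic program that passes rounded
descriptions of job sets down a tree of intervals is the framework of
\cite{ILMT}. We also use linear grouping \cite{FL}, the shifting technique
\cite{HM}, and the greedy packing of items with divisible sizes \cite{CGJ}.
Splitting a region both by its size and by its boundary is familiar from
separator decompositions of planar graphs \cite{Fr}. What we add is the choice
of the cuts and of the precision according to the age of the information
(Section 4.1), and the exchange argument that removes the dependence on the
ratio of the costs (Section 4.2).

\section{Preliminaries and basic properties}

No schedule has lateness below $L_0=\max_j(r_j-d_j)$. Fix a {\em target}
$L\ge L_0$, let $D_j=d_j+L$, and call $T_j=[r_j,D_j]$ the {\em window} of job
$j$. Let $U_{\min}(L)$ be the least cost of a schedule with lateness at most
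$L$.

A {\em slot} is a closed interval of positive length. Two intervals {\em
overlap} if their interiors meet. A {\em packing} $A$ gives some of the jobs
$j$ one slot $I_j\subseteq T_j$ each, so that $|I_j|\le a_j$ and no two slots
overlap. Its {\em value} and {\em volume} are
$$\val(A)=\sum_{j\in A}c_j|I_j|,\qquad \vol(A)=\sum_{j\in A}|I_j| .$$
A slot $[\alpha,\beta]$ {\em buries} job $i$ if $\alpha<r_i$ and $D_i<\beta$.
In the strict model, a packing is {\em admissible} if none of its slots buries
a job of $J$. In the free model, every packing is admissible.

\begin{Property}\label{equiv}
A schedule with lateness at most $L$ and cost $W-V$ can be converted in
polynomial time into an admissible packing of value $V$, and conversely.
\end{Property}
Proof. The jobs of positive length in a schedule form a packing. In the strict
model it is admissible, since a buried job could neither precede nor follow
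the job that buries it. Conversely, compress the jobs outside a packing
completely. In the free model nothing more is needed. In the strict model,
execute such a job $i$ at time $r_i$, unless $r_i$ is interior to a slot
$[\alpha,\beta]$. In that case $\beta\le D_i$, and we execute it at time
$\beta$.\eop

\begin{Property}\label{lower}
If $\tau\ge0$ and $L-\tau\ge L_0$, then
$U_{\min}(L-\tau)\le U_{\min}(L)+\tau W$.
\end{Property}
Proof. In a best admissible packing for $L$, replace each slot
$[\alpha,\beta]$ by $[\alpha,\beta-\tau]$, or delete it if its length is at
most $\tau$. The right ends of the slots and of the windows move by the same
amount, so the result is an admissible packing for $L-\tau$. The value
decreases by at most $\tau\sum_jc_j\le\tau W$.\eop

The next property merges two packings whose slots may overlap.

\begin{Property}\label{merge}
Let $A$ and $B$ be admissible packings of disjoint sets of jobs, and let
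$c_j\le c$ for all $j\in B$. Let $A^\circ$ be the part of $A$ formed by the
jobs that are buried by slots of $B$. Then we can find in polynomial time an
admissible packing of jobs from $A$ and $B$ with value at least
$$\val(A)+\val(B)-\val(A^\circ)-c\,\vol(A).$$
\end{Property}
Proof. Delete $A^\circ$, and treat each slot $I=[\alpha,\beta]$ of $B$ as
follows. The slots of $A$ having $\alpha$ or $\beta$ in their interior stay in
place. Removing their interiors from $I$ leaves an interval $I'$, possibly
empty. Every other slot of $A$ that overlaps $I$ lies in $I'$, and its job $i$
satisfies $r_i\le\alpha$ or $D_i\ge\beta$. Push the slots with $r_i\le\alpha$
together at the left end of $I'$ and the others at the right end, keeping the
order within each kind. A slot of the first kind moves only to the left and
not beyond $\alpha$, so it stays in its window. The second kind is symmetric.
The job of $I$ receives the remaining middle part of $I'$, if that part has
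positive length.

All new slots are subintervals of slots of $B$, so admissibility is kept. The
job of $I$ loses only the time that $A$ used inside $I$. Hence the jobs of $B$
lose a value of at most $c\,\vol(A)$ in total.\eop

\subsection{Rounding Pools}

Fix an integer $K\ge2$. A {\em size} is a number $k2^i$ with integers
$K\le k<2K$ and $i\ge0$. The sizes with the same $k$ form a {\em chain}.
Rounding a number $x\ge K$ down to a size decreases it by at most $x/K$.

A {\em pool} $X$ is a finite multiset of sizes. We write $\vol(X)$ for the sum
of its members, and $X+Y$ for the union of two pools with multiplicities. Let
$X(k,i)$ be the sum of the members of $X$ that have the form $k2^{i'}$ with
$i'\ge i$, and let
$$\|X-Y\|=\sum_{k=K}^{2K-1}\max_{i\ge 0}|X(k,i)-Y(k,i)| .$$
This is a norm of the vector of the differences $X(k,i)-Y(k,i)$, so the
triangle inequality applies. Adding or removing one member $z$ changes it by
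at most $z$.

\begin{Property}\label{fit}
After discarding members of $X$ of total length at most $\|X-Y\|$, we can
greedily assign the others to members of $Y$ so that each member of $Y$
receives at most its own length in total.
\end{Property}
Proof. Treat each chain separately. Take its members in $X$ in non-increasing
order. Put each into a member of $Y$ from the same chain that has enough room,
and discard it if there is none. Let $k2^i$ be the last member discarded. All
members placed before it are multiples of $k2^i$. Hence all members of $Y$ in
the chain that have length at least $k2^i$ are completely full at that moment.
Thus a length of $Y(k,i)$ has been placed, out of at most $X(k,i)$ considered,
and at most $X(k,i)-Y(k,i)$ has been discarded.\eop

Let $R$ be a positive integer. A pool is {\em coarse} if there is an integer
$h\ge0$ such that the copies of each size $k2^i$ have total length
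$k2^hq_{k,i}$, where the $q_{k,i}$ are integers with sum at most $R$. If there
are $C$ sizes not exceeding a number $P$, then the number of coarse pools of
volume at most $P$ is at most
\begin{equation}\label{pools}
(1+\log_2P)\binom{R+C}{C}.
\end{equation}

\begin{Property}\label{coarse}
For every pool $X$ there is a coarse pool $\hat X$ with
$\vol(\hat X)\le\vol(X)$ and $\|X-\hat X\|\le 4K^2\vol(X)/R$.
\end{Property}
Proof. Take the least $h\ge0$ with $\vol(X)\le R2^h$. Let $\hat X(k,i)$ be
$X(k,i)$ rounded down to a multiple of $k2^h$. The difference
$\hat X(k,i)-\hat X(k,i+1)$ is a non-negative multiple of $k2^h$. It is also a
multiple of $k2^i$: this is clear for $i\le h$, and for $i>h$ the rounding
changes nothing. So these numbers define a pool $\hat X$, and
$\sum q_{k,i}\le\vol(X)/2^h\le R$. If $h=0$, then $\hat X=X$. Otherwise
$2^h<2\vol(X)/R$, and each of the $K$ chains contributes at most $2K2^h$ to
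the norm.\eop

\section{The algorithms}

\subsection{The algorithm for comparable costs}

Let $\rho=K^K$. Let $G\subseteq J$ be a non-empty set of jobs whose costs lie
in $[c/\rho,c]$, where $c>0$, and let $W_G=\sum_{j\in G}c_ja_j$. We are also
given weights $w_i\in[0,\infty]$ for all $i\in J$. The {\em penalty}
$\varphi(I)$ of a slot $I$ is the total weight of the jobs that it buries.
Non-overlapping slots bury disjoint sets of jobs. Hence the total penalty does
not increase if a slot is shortened, deleted or cut into pieces. In this
section we look for a packing $B$ of jobs from $G$ that nearly maximizes
$$\net(B)=\val(B)-\sum_{j\in B}\varphi(I_j).$$

Change the unit of time, and the costs inversely, so that
$P:=\sum_{j\in G}a_j=n\rho K^2$. The data may become fractional, but all
values stay the same. We have
\begin{equation}\label{scale}
cP\le\rho W_G,\qquad\mbox{that is,}\qquad cnK^2\le W_G .
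\end{equation}
Let $\Theta$ be the set of integers in $\bigcup_{i\in J}[r_i,r_i+P]$, and put
$$\Lambda=\lceil\log_2(n(P+1))\rceil,\qquad R=32\rho K^3\Lambda,\qquad
N=8\rho K^4 .$$
Then $|\Theta|\le2^\Lambda$, and at most $K\Lambda$ sizes do not exceed $P$.

Let $T'_j$ be the smallest interval containing $T_j\cap\Theta$. We {\em
ignore} a job $j\in G$ if $a_j<K$ or if no point of $\Theta$ is interior to
$T'_j$. Every other job of $G$ has a {\em type} $(\hat a_j,\hat c_j)$. Here
$\hat a_j$ is $a_j$ rounded down to a size, and $\hat c_j$ is $c_j$ rounded
down to a number $c(1+1/K)^{-i}$ with an integer $i\ge0$. Since
$(1+1/K)^K\ge2$, there are at most $K\Lambda(2+K\log_2\rho)$ types.

\subsubsection{The tree and its labels}

We build a binary tree from the top down. Each node $v$ has a {\em cell}
$Z_v$, and the cell of the root is $[\min\Theta,\max\Theta]$. If no point of
$\Theta$ is interior to $Z_v$, then $v$ is a leaf. Otherwise we choose such a
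point $t_v$, by the rule given below, and split $Z_v$ at $t_v$ into the cells
of the two children. Job $j$ {\em belongs} to $v$ if $T'_j\subseteq Z_v$ and
$t_v$ is interior to $T'_j$. Every job of $G$ that is not ignored belongs to
exactly one node.

Suppose that $m\ge1$ jobs of type $(\hat a,\hat c)$ belong to $v$. Let
$\alpha_1\le\dots\le\alpha_m$ be the left ends and
$\beta_1\ge\dots\ge\beta_m$ the right ends of their intervals $T'_j$, and let
$b=\lceil m/K\rceil$. For each positive multiple $i\le m$ of $b$ and each size
$z\in[\hat a/K,\hat a]$, the node $v$ {\em creates} two {\em labels} $\ell$
with $z_\ell=z$ and $m_\ell=m$. One has the {\em range}
$H_\ell=[\alpha_i,t_v]$ and the {\em mark} $\alpha_i$. The other has the range
$H_\ell=[t_v,\beta_i]$ and the mark $\beta_i$. Labels with equal data are
regarded as distinct.

There are at most $K$ choices of $i$. Each chain offers at most
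$1+\log_2K\le K$ choices of $z$. So a node creates at most $2K^3$ labels for
each type, and at most
$$M=2K^4\Lambda(2+K\log_2\rho)$$
labels in all.

A label created by a proper ancestor of $v$ is {\em open} at $v$ if its mark
is interior to $Z_v$. A label is {\em active} at $v$ if it is open at $v$ or
created by $v$. Its {\em age} at $v$ is the distance in the tree from its
creator to $v$. We shall use three facts.
\begin{itemize}
\item[(a)] The nodes at which a label is active form a downward path that
starts at its creator.
\item[(b)] The range of a label active at $v$ does not contain $Z_v$. Hence it
contains the cell of at most one child of $v$.
\item[(c)] If $\ell$ was created by a proper ancestor of $v$, is not open at
$v$, and $H_\ell$ overlaps $Z_v$, then $Z_v\subseteq H_\ell$.
\end{itemize}
Facts (a) and (b) follow from the definitions. Fact (c) holds because neither
end of $H_\ell$ is interior to $Z_v$.

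\smallskip
{\bf The cutting rule.} Give each label open at $v$ the mass $(5/4)^u$, where
$u$ is its age, and let $\Phi(v)$ be the total mass. If the depth of $v$ is
even and $\Phi(v)>0$, let $t_v$ be a weighted median of the marks of the open
labels. That is, $t_v$ is one of these marks, and the mass strictly on either
side of it is at most $\Phi(v)/2$. In all other cases, let $t_v$ be a median
of the points of $\Theta$ interior to $Z_v$. The root has depth $0$.

\begin{Property}\label{tree}
The tree has fewer than $2|\Theta|$ nodes, its non-leaf nodes have depth less
than $2\Lambda$, and $\Phi(v)\le13M$ for every node $v$.
\end{Property}
Proof. Each point of $\Theta$ is used for at most one cut. The number of
interior points of $\Theta$ is less than $2^\Lambda$ at the root, and it is at
least halved at every odd depth. This proves the first two claims. For the
third, note that $\Phi=0$ at the root. If $v$ has even depth and
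$\Phi(v)\le13M$, then each child $v'$ and each grandchild $v''$ satisfy
$$\Phi(v')\le\frac54\Big(\frac{13M}2+M\Big)=\frac{75}{8}M,\qquad
\Phi(v'')\le\frac54\Big(\frac{75}8M+M\Big)=\frac{415}{32}M<13M .$$
The claim follows by induction.\eop

We call a packing {\em normal} if it uses only non-ignored jobs of $G$, and
each of its jobs $j$ satisfies the following two conditions.
\begin{itemize}
\item The slot $I_j\subseteq T'_j$ has both ends and an interior point in
$\Theta$, and $|I_j|$ is a size.
\item If $j$ belongs to $v$ and $t_v$ is not interior to $I_j$, then $j$ {\em
carries} one label $\ell$, created by $v$ for the type of $j$, such that
$|I_j|=z_\ell$ and $I_j\subseteq H_\ell\subseteq T'_j$.
\end{itemize}

\begin{Property}\label{normal}
For every packing $B^*$ of jobs from $G$ there is a normal packing with
$$\sum_j\big(\hat c_j|I_j|-\varphi(I_j)\big)\ge\net(B^*)-7W_G/K .$$
\end{Property}
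Proof. Go through the slots of $B^*$ from left to right. Shift each one to the
left until it meets the preceding slot or its left end is a release time of
some job of $J$. The slot stays in its window. It buries no new job, because
the set of release times strictly beyond its left end does not change. Now
every slot lies in some interval $[r_i,r_i+P]$, so all its integer points are
in $\Theta$.

Shorten every slot so that its ends are integers, and delete it if it becomes
shorter than $K$. Each job loses at most $K+2\le2K$ time units. By
(\ref{scale}), the value decreases by at most $2Knc\le2W_G/K$. Next, shorten
each slot from the right to the largest possible size, delete it if it is
shorter than $\hat a_j/K$, and replace $c_j$ by $\hat c_j$. Each of these
three operations loses at most $W_G/K$. Now the first condition holds, and no
ignored job is used.

Fix a node $v$ and a type $(\hat a,\hat c)$, with $m$, $b$ and $\alpha_i$ as
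above. Consider the jobs of this type that belong to $v$ and whose slots end
no later than $t_v$. Let $k_1<\dots<k_q$ be their positions in the list
$\alpha_1,\dots,\alpha_m$, and let $I^1,\dots,I^q$ be their slots from left to
right. One of the slots $I^1,\dots,I^p$ is used by a job with position at
least $k_p$. Hence $I^p$ starts no earlier than $\alpha_{k_p}$.

For $p\le q-b+1$, move the job with position $k_p$ to the slot $I^{p+b-1}$.
The index $i=b\lceil k_p/b\rceil$ satisfies
$$k_p\le i\le k_p+b-1\le k_{p+b-1}\le m .$$
Thus $[\alpha_i,t_v]$ contains the new slot and is contained in the interval
$T'_j$ of the moved job $j$. The length of the slot is a size in
$[\hat a/K,\hat a]$, so the required label exists. Delete the jobs and the
slots left over. At most $b-1\le m/K$ slots are lost, each worth at most
$\hat c\hat a$. Treat the slots to the right of $t_v$ symmetrically. Over all
nodes and types, this loses at most $2W_G/K$. No step has increased the total
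penalty.\eop

\subsubsection{The dynamic program}

A job is passed down the tree as an anonymous {\em request}, which has only a
length and a range. While its label is open, the request is counted under that
label. Once its range contains the whole cell, it joins a pool. For a label
$\ell$ of age $u$, a {\em coarse count} is an integer between $0$ and $m_\ell$
that is a multiple of
$$\Delta_\ell(u)=\lceil m_\ell/(2^uN)\rceil .$$
So older labels are counted more precisely, which keeps the accumulated
rounding error small. We can afford this because, by Property \ref{tree}, few
old labels are open.

A {\em state} $\sigma=(F,Q,y)$ at a node $v$ consists of an interval
$F\subseteq Z_v$ that is empty or has its ends in $\Theta$, a coarse pool $Q$
of volume at most $P$, and a coarse count $y_\ell$ for each label open at $v$.
Each member of $Q$ stands for a request of that length with range $Z_v$. Each
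open label $\ell$ stands for $y_\ell$ requests of length $z_\ell$ with range
$H_\ell$.

A {\em solution} for $(v,\sigma)$ is a set of non-overlapping slots inside
$F$, given to distinct jobs and requests. The jobs must belong to $v$ or to
its descendants, and they must form a packing. A slot that serves a request of
$\sigma$ must have the length of that request and lie in its range. The {\em
profit} of the solution is
$$\sum_{\rm jobs}\hat c_j|I_j|\;-\sum_{\rm all\ slots}\varphi(I)\;-\;
c\cdot(\mbox{total length of the unserved requests}).$$

Let $v$ have the children $v_1,v_2$. A {\em move} from $(v,\sigma)$ consists
of the following choices.
\begin{itemize}
\item[(i)] States $\sigma_i=(F_i,Q_i,y^i)$ at $v_i$ for $i=1,2$, and possibly
one slot $I$ whose ends are in $\Theta$ and whose length is a size. The
intervals $F_1$, $F_2$ and $I$ must lie in $F$ and must not overlap.
\item[(ii)] If $I$ is present, its {\em owner}. This is the node $v$, or the
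pool $Q$, or a label $\ell$ open at $v$ with $z_\ell=|I|$ and
$I\subseteq H_\ell$.
\item[(iii)] A coarse count $y_\ell$ for each label created by $v$.
\item[(iv)] Coarse pools $Q'_1,Q'_2$ of volume at most $P$. They describe the
parts of $Q$ sent to the two children.
\end{itemize}

The move has {\em new requests}: $y_\ell$ requests of length $z_\ell$ and
range $H_\ell$ for each label created by $v$ and, if $v$ owns $I$, one request
of length $|I|$ and range $I$. A job $j$ belonging to $v$ may be matched to a
new request of length $z$ and range $H$ if $z\le\hat a_j$ and
$H\subseteq T'_j$. Such a pair has weight $\hat c_jz$. Let $\mu$ be the
maximum weight of a matching.

For a label $\ell$ active at $v$, let $y'_\ell$ be its count at the child
where it is open, or $0$ if there is no such child. Let $o_\ell=1$ if $\ell$
owns $I$, and $o_\ell=0$ otherwise. Put
$$e_\ell=\max\{0,\;y_\ell-y'_\ell-o_\ell\}.$$
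For $i=1,2$, let the pool $X_i$ contain $e_\ell$ copies of $z_\ell$ for every
active label with $Z_{v_i}\subseteq H_\ell$. Form $X_0$ in the same way from
the remaining active labels. By (b), each active label contributes to only one
of these pools. Let $E=\{|I|\}$ if $Q$ owns $I$, and $E=\emptyset$ otherwise.
The {\em waste} of the move is
$$\gamma=\vol(X_0)+\|Q-(Q'_1+Q'_2+E)\|+\sum_{i=1}^2\|(Q'_i+X_i)-Q_i\| .$$

At a leaf, let $\Pi(v,\sigma)$ be $-c$ times the total length of the requests
of $\sigma$. At any other node, let
\begin{equation}\label{rec}
\Pi(v,\sigma)=\max\big\{\mu-\varphi(I)-c\gamma+\Pi(v_1,\sigma_1)
+\Pi(v_2,\sigma_2)\big\},
\end{equation}
where the maximum is over all moves, and $\varphi(I)=0$ if $I$ is absent. The
value is finite, since a move without $I$ always exists. Let $\Pi^*$ be the
value at the root for the state in which $F$ is the whole cell and there are
no requests.

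\begin{Property}\label{sound}
For every $(v,\sigma)$ we can construct a solution with profit at least
$\Pi(v,\sigma)$ in which all slots have integer ends.
\end{Property}
Proof. At a leaf, take no slots. Otherwise take a best move in (\ref{rec})
and, by induction, solutions for the two children. We distribute the requests
of $\sigma$ and the new requests as follows.

If $v$ owns $I$, the corresponding new request is assigned to $I$. For an
active label $\ell$, as long as its $y_\ell$ requests last, we assign $o_\ell$
of them to $I$ and $y'_\ell$ of them one-to-one to the requests of that label
at the child. The other $e_\ell$ requests are members of $X_0$, $X_1$ or
$X_2$. Discard $X_0$. By Property \ref{fit}, assign the members of $Q$ to
those of $Q'_1+Q'_2+E$, where the member of $E$ stands for $I$. Then assign
the members of $Q'_i+X_i$ to those of $Q_i$. A discarded member of $Q'_i$
takes with it requests of at most its own total length. So all the discarded
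requests together have length at most $\gamma$.

Every surviving request is now assigned to $I$ or to a request of a child, and
each of these receives at most its own length. Cut $I$, and the slot of each
served request of a child, into consecutive slots for the requests assigned to
it, and drop any unused part. The ranges are respected. Indeed, members of $Q$
have range $Z_v$, members of $X_1$ and $X_2$ have ranges containing the cell
of the respective child, and the other requests keep their label or go to $I$,
which lies in their range. The penalty does not increase. An unserved request
of a child leaves at most its own length unserved. Thus, if the new requests
are counted like those of $\sigma$, the profit is at least
$$\Pi(v_1,\sigma_1)+\Pi(v_2,\sigma_2)-\varphi(I)-c\gamma .$$

Finally, remove the new requests. Suppose that a new request of length $z$ is
matched to job $j$. If it is served, give its slot to $j$, which gains
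$\hat c_jz$. If it is not served, its charge $cz\ge\hat c_jz$ disappears.
Removing an unmatched request, together with its slot if it has one, does not
decrease the profit. So the profit grows by at least $\mu$.\eop

\begin{Property}\label{complete}
For every normal packing,
$$\Pi^*\ge\sum_j\big(\hat c_j|I_j|-\varphi(I_j)\big)-2W_G/K .$$
\end{Property}
Proof. We first describe the packing by exact states and moves, whose pools and
counts need not be coarse. Then we round them.

At the root, let $F$ be the whole cell. At any other node $v$, let $F$ be the
smallest interval containing all slots that lie in $Z_v$. A {\em guest} of $v$
is a job that belongs to a proper ancestor of $v$ and has its slot in $Z_v$.
The cut of that ancestor is not interior to the slot, so a guest carries a
label. For a label $\ell$ open at $v$, let $y_\ell$ be the number of guests
carrying it. The slot lengths of the other guests form $Q$. The root has no
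guests. Neither has a leaf, since every slot has an interior point in
$\Theta$.

At a non-leaf node $v$, let $I$ be the slot in $Z_v$ that has $t_v$ in its
interior, if there is one. Its job belongs to $v$ or is a guest of $v$, and
this determines the owner. Every other slot in $Z_v$ lies in the cell of a
child. Let $Q'_i$ consist of the members of $Q$ whose slots lie in $Z_{v_i}$.
For a label created by $v$, let $y_\ell$ be the number of jobs carrying it.

With these choices, $e_\ell$ counts the jobs carrying $\ell$ whose slots lie
in the cell of a child at which $\ell$ is not open. By (c), such a cell is
contained in $H_\ell$. Hence
$$X_0=\emptyset,\qquad Q=Q'_1+Q'_2+E,\qquad Q_i=Q'_i+X_i\quad(i=1,2),$$
and so $\gamma=0$. Moreover, $\mu$ is at least the sum of $\hat c_j|I_j|$ over
the packed jobs belonging to $v$. Each slot occurs as $I$ at exactly one node.
Therefore the sum of $\mu-\varphi(I)-c\gamma$ over all non-leaf nodes is at
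least $\sum_j(\hat c_j|I_j|-\varphi(I_j))$.

Now replace each of the pools $Q,Q'_1,Q'_2$ at every node by the coarse pool
from Property \ref{coarse}, and round each count down to a coarse count. This
gives valid states and moves. It remains to bound the decrease of the sum.

Let $P_v$ be the total length of the slots in $Z_v$. In the waste at $v$, the
pools $Q,Q_1,Q_2$ occur once and the pools $Q'_1,Q'_2$ twice. With these
multiplicities, their volume is at most $4P_v$. So their rounding adds at most
$16K^2P_v/R$ to the waste. The numbers $P_v$ at one depth have sum at most
$P$. By Property \ref{tree} and (\ref{scale}), the total decrease due to the
pools is at most
$$2\Lambda\cdot16K^2cP/R=cP/(\rho K)\le W_G/K .$$

Consider a label $\ell$. At the node where it has age $u$, the rounding
changes $e_\ell$ by at most $(\Delta_\ell(u)-1)+(\Delta_\ell(u+1)-1)$. Each
unit of this change adds at most $z_\ell$ to the waste. At its creator, the
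label also decreases $\mu$ by at most $cz_\ell(\Delta_\ell(0)-1)$. By (a), the
total decrease due to $\ell$ is at most
$$2cz_\ell\sum_{u\ge0}(\Delta_\ell(u)-1)\le4cz_\ell m_\ell/N .$$
There are at most $2K^3$ labels for each node and type, and $z_\ell m_\ell$ is
at most the total processing time of the corresponding jobs. So all labels
together cause a decrease of at most $8K^3cP/N=cP/(\rho K)\le W_G/K$.\eop

\noindent{\bf Algorithm 1.}

\smallskip
\noindent{\bf Step 0.} Scale the data, determine the types, and build the tree
with its labels.

\smallskip
\noindent{\bf Step 1.} Compute all values $\Pi(v,\sigma)$ by (\ref{rec}), from
the leaves upwards.

\smallskip
\noindent{\bf Step 2.} Construct a solution of profit at least $\Pi^*$ by
Property \ref{sound}; RETURN its packing $B$ in the original time unit.

\begin{Theorem}\label{group}
Algorithm 1 returns a packing $B$ of jobs from $G$ such that
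$$\net(B)\ge\net(B^*)-9W_G/K$$
for every packing $B^*$ of jobs from $G$. Its running time is $(2n)^{O(K^9)}$
times a polynomial in the length of its input.
\end{Theorem}
Proof. The root state has no requests, and $\hat c_j\le c_j$. So
$\net(B)\ge\Pi^*$, and the inequality follows from Properties \ref{normal} and
\ref{complete}.

We count the states and moves. A label of age $u$ has at most $2^uN+1$ coarse
counts, and $\log_2(2^uN+1)=O((5/4)^u\log N)$. By Property \ref{tree}, the
counts of all labels active at a node can therefore be chosen in
$$2^{O(M\log N)}=2^{O(\Lambda K^7\log^2K)}$$
ways. By (\ref{pools}), the number of coarse pools is at most
$$(1+\Lambda)\binom{R+K\Lambda}{K\Lambda}\le
(1+\Lambda)\big(3(1+32\rho K^2)\big)^{K\Lambda}=2^{O(\Lambda K^2\log K)}.$$
An interval can be chosen in $2^{O(\Lambda)}$ ways, and an owner in $O(M)$
ways. A state together with a move consists of a constant number of such
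objects, and $\Lambda=O(\log n+K\log K)$. So there are $(2n)^{O(K^9)}$ pairs
of a state and a move in the whole tree. Each pair is evaluated by computing
one penalty, three norms and one maximum-weight bipartite matching with $O(nM)$
vertices.\eop

\subsection{The algorithm for arbitrary costs}

The {\em level} of a job with $c_j>0$ is $\lfloor\log_Kc_j\rfloor$. Choose a
residue class of levels modulo $K$ whose jobs contribute at most $W/K$ to $W$.
We leave out these jobs and the jobs of cost $0$. They will be compressed
completely. The omitted levels divide the other jobs into non-empty {\em
groups} $G_1,\dots,G_q$, numbered by decreasing cost. Within a group, the
costs differ by a factor of at most $\rho$. An omitted level lies between any
two groups, so every cost in $G_{g+1}$ is at most $1/K$ times every cost in
$G_g$.

\medskip
\noindent{\bf Algorithm 2.}

\smallskip
\noindent{\bf Step 0.} Form the groups; let $A_0$ be the empty packing.

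\smallskip
\noindent{\bf Step 1.} FOR $g=1,\dots,q$ DO
\begin{itemize}
\item[] in the strict model, let $w_i=\infty$ for all $i\in J$; in the free
model, let $w_i=c_i|I_i|$ for the jobs of $A_{g-1}$ and $w_i=0$ for the other
jobs;
\item[] run Algorithm 1 on $G_g$ with these weights to obtain $B_g$;
\item[] merge $A_{g-1}$ and $B_g$ into $A_g$ by Property \ref{merge}.
\end{itemize}

\noindent{\bf Step 2.} RETURN the schedule obtained from $A_q$ by Property
\ref{equiv}.

\begin{Theorem}\label{target}
For every rational target $L\ge L_0$, Algorithm 2 returns a schedule $S$ with
$$L(S)\le L\qquad\mbox{and}\qquad\cost(S)\le U_{\min}(L)+12W/K .$$
Its running time is $(2n)^{O(K^9)}$ times a polynomial in the length of its
input.
\end{Theorem}
Proof. Let $V_g$ be the maximum value of an admissible packing of jobs from
$G_1\cup\dots\cup G_g$, and let $V_0=0$. Below, penalties and net values refer
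to the weights of iteration $g$.

Split a packing of value $V_g$ into its part $B^*$ from $G_g$ and the rest
$A^*$. Let $A^\circ$ be the part of $A_{g-1}$ buried by the slots of $B^*$.
The total penalty of $B^*$ equals $\val(A^\circ)$. In the free model this
holds by the choice of the weights, and in the strict model both numbers are
zero. The windows of the jobs of $A^\circ$ lie inside slots of $B^*$. Hence
none of these jobs occurs in $A^*$, and their slots do not overlap those of
$A^*$. So $A^*\cup A^\circ$ is an admissible packing of jobs from the first
$g-1$ groups, and $\val(A^*)+\val(A^\circ)\le V_{g-1}$. With Theorem
\ref{group}, this gives
\begin{equation}\label{up}
V_g\le V_{g-1}+\net(B^*)\le V_{g-1}+\net(B_g)+9W_{G_g}/K .
\end{equation}
In particular, $\net(B_g)$ is finite, so $B_g$ is admissible. Let $c^{(g)}$ be
the largest cost in $G_g$. By Property \ref{merge},
\begin{equation}\label{down}
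\val(A_g)\ge\val(A_{g-1})+\net(B_g)-c^{(g)}\vol(A_{g-1}).
\end{equation}
Subtract (\ref{down}) from (\ref{up}) and sum over $g$. A job $j$ contributes
at most $a_j$ to $\vol(A_{g-1})$, and it does so only for the groups $G_g$
that follow its own group. Therefore
$$V_q-\val(A_q)\le\frac{9W}K+\sum_jc_ja_j\Big(\frac1K+\frac1{K^2}+\cdots\Big)
\le\frac{11W}K .$$
The omitted jobs are worth at most $W/K$, so $V_q\ge W-U_{\min}(L)-W/K$ by
Property \ref{equiv}. This proves the bound on the cost.

There are at most $n$ iterations. In the original time unit, the ends of the
slots of each $B_g$ are integer multiples of $1/(n\rho K^2)$, and merging
keeps this property. So all weights and slots have polynomial encoding
length.\eop

\subsection{The algorithm for a given budget}

Let $0<\varepsilon\le1$ be rational, and let $K=\lceil13/\varepsilon\rceil$.
Processing the uncompressed jobs in the order of their release times shows
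that $L^{\opt}(U)\le L_1:=L_0+\sum_ja_j$. We use the grid of targets
$L_0+i/K$, with integer $i$, that lie in $[L_0,L_1]$. A target is {\em
accepted} if Algorithm 2 returns for it a schedule of cost at most
$U+\varepsilon W$. Acceptance need not be monotone in the target, but
bisection still works.

\medskip
\noindent{\bf Algorithm 3.}

\smallskip
\noindent{\bf Step 0.} IF $L_0$ is accepted THEN RETURN its schedule ELSE
$L^-:=L_0$, $L^+:=L_1$.

\smallskip
\noindent{\bf Step 1.} WHILE $L^+-L^->1/K$ DO
\begin{itemize}
\item[] let $L$ be a median of the grid points strictly between $L^-$ and
$L^+$;
\item[] IF $L$ is accepted THEN $L^+:=L$ ELSE $L^-:=L$.
\end{itemize}

\noindent{\bf Step 2.} RETURN the schedule of Algorithm 2 for the target
$L^+$.

\begin{Theorem}\label{main}
For every instance of problem $1|r_j,compressible(U)|L_{\max}$, in either
model, Algorithm 3 returns a schedule $S$ with
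$$L(S)\le L^{\opt}(U)\qquad\mbox{and}\qquad\cost(S)\le U+\varepsilon W .$$
It is deterministic, and its running time is $(2n)^{O(\varepsilon^{-9})}$
times a polynomial in the input length.
\end{Theorem}
Proof. Let $\bar L$ be the largest grid point not exceeding $L^{\opt}(U)$. By
Property \ref{lower}, we have $U_{\min}(L)\le U+W/K$ for all $L\ge\bar L$. By
Theorem \ref{target}, every grid point $L\ge\bar L$ is accepted. In
particular, $L_1$ is accepted.

If the algorithm stops at step 0, the claim holds because
$L_0\le L^{\opt}(U)$. Otherwise $L^+$ is always accepted and $L^-$ never is,
so $L^-<\bar L$. At the end, $L^+=L^-+1/K\le\bar L\le L^{\opt}(U)$. Algorithm
2 is called $O(\log(K\sum_ja_j))$ times.\eop

We note three consequences.

{\bf A budget that cannot be exceeded.} If $U\ge\varepsilon W$, run Algorithm
3 with the budget $U-\varepsilon W$. The result has cost at most $U$ and
lateness at most $L^{\opt}(U-\varepsilon W)$.

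{\bf The Pareto front.} Run Algorithm 3 with the budgets $i\varepsilon W$ for
$i=0,\dots,\lceil1/\varepsilon\rceil$. For every schedule $S$, one of the
results has lateness at most $L(S)$ and cost at most
$\cost(S)+2\varepsilon W$.

{\bf Integer compressions.} Theorem \ref{main} remains true if all $x_j$ must
be integers. The optimal lateness is then an integer, and it is at least
$\lceil L(S)\rceil$ for the output $S$ of Algorithm 3. Keep the sequence of
the jobs on the machine in $S$, and minimize the cost subject to lateness at
most $\lceil L(S)\rceil$. This is a linear program in the variables $s_j,f_j$.
Each constraint bounds a variable, or a difference of two variables, by an
integer. Its matrix is totally unimodular, so we obtain an integer solution of
cost at most $\cost(S)$.

\smallskip
Our last result limits how far the additional budget can be reduced.

\begin{Theorem}\label{hard}
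Let $\delta>0$ be fixed. Unless {\rm P${}={}$NP}, no polynomial-time algorithm
always finds a schedule with $L(S)\le L^{\opt}(U)$ and
$\cost(S)\le U+W/n^\delta$. This holds even if $U=0$ and all $c_j=1$.
\end{Theorem}
Proof. It is strongly NP-complete to decide whether incompressible jobs with
integer release times and deadlines can all be completed on time on one
machine \cite{GJ}. Take an instance with polynomially bounded data, total
processing time $P_0$, and all release times and deadlines in $[0,T]$. Choose
a polynomially bounded integer $q$ with $q^\delta>P_0$. Form $q$ copies of the
instance, the $i$th one shifted in time by $iT$. Use the deadlines as due
dates, and let $c_j=1$ and $U=0$.

Suppose that the given instance is feasible. Then the returned schedule has
lateness at most $0$, and its total compression is at most
$qP_0/q^\delta<q$. So the total compression in some copy is less than $1$. In
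particular, all jobs of that copy have positive length. Process them
uncompressed, in the same order and as early as possible. Each completion time
is an integer, and it exceeds the former one by less than $1$. Hence all
deadlines are met. Thus we can decide the given instance by testing the $q$
job orders of the copies.\eop

Since $U=0$ in this theorem, a cost bound that is any multiple of $U$ is
excluded as well. Also, unless P${}={}$NP, the running time in Theorem
\ref{main} cannot be made polynomial in both the input length and
$1/\varepsilon$.

\section{Conclusion}

Any fixed share of the full compression cost is a sufficient additional budget
for reaching the optimal maximum lateness in polynomial time, whereas a share
of $n^{-\delta}$ is not, unless P${}={}$NP. The result needs every job to be
compressible down to zero. If arbitrary lower bounds on the processing times
were allowed, then already the first inequality in (\ref{goal}) would require
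solving problem $1|r_j|L_{\max}$.

The exponent in our running time is large, and the algorithm is not meant for
practical use. We do not know whether the exponent can be made independent of
$\varepsilon$, or whether $\varepsilon W$ can be sharpened to
$\varepsilon(W-U)$. The extension to parallel machines, raised in \cite{VWR},
is not settled here, since the exchange argument of Section 4.2 relies on
there being one machine.

\end{document}
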